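# Honest Power Beyond the Dead Zone under Relative Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An honest test cannot promise to detect an effect smaller than twice the bias bound. Freeman (2026) calls this range the dead zone, and his two-point frontier lets power rise linearly beyond it. This paper studies the frontier under the relative-magnitudes restriction of his difference-in-differences application. The model is a Gaussian event study with one post-period and known covariance, power is taken in the worst case over pre-trends, and tests may be randomised. With $K\ge2$ pre-period changes, the best honest power at distance $\xi\downarrow0$ beyond the dead zone exceeds size by $\exp\{-\Theta(\log^2(1/\xi))\}$. This gain is positive but smaller than every power of $\xi$. The upper and lower constants are explicit, and both are asymptotic to $K\log K/\pi^2$. For independent unit-variance errors the limit of the frontier as $K\to\infty$ is found exactly. The dead zone then widens by $\bar M\sqrt{2\log K}$, where $\bar M$ is the relative-magnitudes multiplier.

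## 1 Introduction

Sensitivity analyses for event studies often bound the post-treatment violation of parallel trends by a multiple $\bar M$ of the largest pre-treatment violation (Rambachan and Roth, 2023). Write $\bar B$ for the resulting bias bound. Freeman (2026) observes that detection of an effect below $2\bar B$ cannot be guaranteed, and reports this *dead zone* in a relative-magnitudes application. This paper asks how much power can be guaranteed once the effect has left the dead zone.

Freeman's frontier compares the closest pair of null and alternative distributions. For an effect that exceeds $2\bar B$ by $\xi$, it bounds power by $\Phi(\xi/\sigma-z_{1-\alpha})$, where $\sigma$ is a standard error. He shows that the two-point bound is attained for a bounded normal mean and over convex classes (his Propositions 1 and 3), and that a regularly varying modulus makes it rise as a power law (his Lemma 3). The relative-magnitudes class is not convex, so these results leave its frontier open.

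The frontier turns out to obey no power law. Consider the Gaussian event study with one post-period, $K\ge2$ pre-period changes and known nonsingular covariance. Let $\Pi_K(\xi)$ be the largest power that an honest, possibly randomised, test can guarantee over all pre-trends. Theorems 1 and 2 show that, as $\xi\downarrow0$,
$$
e^{-(C_K+o(1))\log^2(1/\xi)}\ \le\ \Pi_K(\xi)-\alpha\ \le\ e^{-(c_K+o(1))\log^2(1/\xi)} .\tag{1}
$$
The constants $0<c_K\le C_K$ depend only on $K$, and both are asymptotic to $K\log K/\pi^2$. Power therefore exceeds size immediately beyond the dead zone, but the frontier leaves $\alpha$ with contact of infinite order. With one pre-period change the gain is of order $\xi^2$ (Proposition 1). For independent unit-variance errors, Theorem 3 gives the exact limit of the frontier as $K\to\infty$.

The idea behind these results is that mixtures can be confounded when no pair of distributions is. Take $K=1$ and $\bar M=1$, and suppose the post-period mean is $\xi$ while the pre-period change is zero. This configuration is incompatible with a zero effect. Yet it is the midpoint of two compatible configurations, those with pre-period changes $+\xi$ and $-\xi$. A smooth power function that is at most $\alpha$ at both ends cannot gain to first order in the middle.

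With two or more pre-period changes, the cancellation can be continued to every order. Lemma 2 constructs two laws with identical moments, one supported inside an orthant and one outside it. Their tails are lognormal, which is the source of the squared logarithm in (1).

### Related literature

Least-favourable pairs for convex classes go back to Donoho (1994) and Armstrong and Kolesár (2018). Under relative magnitudes, Rambachan and Roth (2023) obtain optimal local power at fixed pre-trends whose largest violation is unique and nonzero. The present results concern the worst case, which includes near ties. Berger (1989) and Bei (2024) construct improved tests for null hypotheses that are unions, and Miller, Molinari and Stoye (2024) study the sign-congruence problem that arises when $K=1$.

The closest statistical impossibility results are qualitative. Lehmann (1952) shows that there is no nontrivial unbiased test that two normal means are both positive, and Hirano and Porter (2012) rule out quantile-unbiased estimation of nondifferentiable functionals. Display (1) quantifies an obstruction of this type.

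The closest quantitative work is in complexity theory. Beigel, Reingold and Spielman (1995) use the product of Newman (1964) to represent an intersection of half-spaces by the sign of a polynomial. Klivans and Servedio (2008) bound the margin of such a polynomial, with an exponent of order $K\log K\log^2(1/\xi)$. Theorem 2 optimises their construction and converts it into a bounded test. In the other direction, Sherstov (2013) proves that logarithmic degree is necessary for two half-spaces, from which a squared-logarithm bound with an unspecified constant could be derived. To my knowledge, the application to power and the matching bound of Theorem 1, with its leading constant in $K$, are new.

Three further ingredients are borrowed. Moment matching follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The moment indeterminacy of lognormal laws is due to Stieltjes, with later treatments by Heyde (1963) and, in discrete form, Leipnik (1981). The upper bound in Theorem 3 uses the classical truncated likelihood ratio for one shifted coordinate (Ingster and Suslina, 2003). Armstrong (2014) discusses the same $\sqrt{2\log K}$ threshold for moment inequalities, where the null is an intersection rather than a union.

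## 2 Main result

Let $X_0$ be the post-period coefficient, and let $X_1,\dots,X_K$ be the consecutive changes in the pre-period coefficients. All are multiplied by $\sqrt n$, so that $\xi$ is a local parameter. Fix $\alpha\in(0,1)$ and $\bar M>0$.

**Assumption 1.** $X\sim N(\mu,\Sigma)$ on $\mathbb R^{K+1}$, with $\Sigma$ known and nonsingular. The treatment effect $\beta$ and the bias $B$ satisfy
$$
\mu_0=\beta+B,\qquad |B|\le\bar B(\mu):=\bar M\max_{1\le k\le K}|\mu_k| .
$$

The means compatible with $\beta=0$, and those compatible with $\beta\ge2\bar B(\mu)+\xi$, are respectively
$$
\mathcal N=\{\mu:|\mu_0|\le\bar B(\mu)\},\qquad \mathcal A_\xi=\{\mu:\mu_0\ge\bar B(\mu)+\xi\}.
$$

**Definition 1 (Honest power frontier).** A test is a measurable $\phi(X)\in[0,1]$. It is *honest* if $\mathrm E_\mu\phi\le\alpha$ on $\mathcal N$. For $\xi>0$, the frontier is
$$
\Pi_K(\xi)=\sup_{\phi\text{ honest}}\ \inf_{\mu\in\mathcal A_\xi}\mathrm E_\mu\phi .
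$$

The frontier is nondecreasing and at least $\alpha$. It bounds the guaranteed power of every honest confidence interval to exclude zero.

Let $\nu_1(\mu),\dots,\nu_{2K}(\mu)$ be the linear forms $\mu_0\pm\bar M\mu_k$. Then $\mathcal A_\xi=\{\min_i\nu_i\ge\xi\}$ and $\mathcal N=\{\min_i\nu_i\le0\le\max_i\nu_i\}$. In the norm $\|v\|_\Sigma=(v'\Sigma^{-1}v)^{1/2}$, these sets are $\xi/\sigma$ apart, where $\sigma^2=\max_i\operatorname{Var}\nu_i(X)$. This gives the two-point bound quoted in the introduction.

Differentiating the Gaussian density produces Hermite polynomials. By the Cauchy–Schwarz inequality, every test therefore satisfies
$$
\Big|\frac{d^n}{dt^n}\mathrm E_{\mu+tv}\phi\Big|\le\|v\|_\Sigma^n\sqrt{n!}.\tag{2}
$$

### 2.1 Confounding in all moments

The constants in (1) are defined through
$$
\eta(\lambda)=\prod_{i\ge1}\tanh^4\big((i-\tfrac12)\lambda\big),\qquad\lambda>0,
$$
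which increases continuously from $0$ to $1$. For $j\ge2$, let $\lambda_j$ solve $j\,\eta(\lambda_j)^2=1$. Set
$$
c_K=\max_{2\le j\le K}\frac{K-j+1}{\lambda_j},\qquad C_K=\frac{K}{\lambda_{2K}} .
$$
Write $T_0(x)$ and $T_1(x)$ for the sums of $e^{-\lambda k^2/2}x^k$ over even and over odd $k\in\mathbb Z$, and put $t_i=T_i(1)$. The first lemma collects classical facts about theta functions (Whittaker and Watson, 1927, Ch. 21).

**Lemma 1.**

(i) $\eta(\lambda)=(t_0^2-t_1^2)/(t_0^2+t_1^2)$.

(ii) For every $x>0$, $\displaystyle\prod_{k\text{ odd}}\Big(\frac{x-e^{\lambda k}}{x+e^{\lambda k}}\Big)^2\le\eta(\lambda)$.

(iii) $\lambda_2=\pi$, and $\pi^2/\lambda_j=\log(16j)+o(1)$ as $j\to\infty$.

**Proof.** Let $\vartheta(x)=\sum_{k\in\mathbb Z}e^{-\lambda k^2}x^k$. Jacobi's triple product states that
$$
\vartheta(x)=\prod_{i\ge1}(1-e^{-2\lambda i})(1+e^{-\lambda(2i-1)}x)(1+e^{-\lambda(2i-1)}/x).
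$$
Hence the product in (ii) equals $\vartheta(-x)^2/\vartheta(x)^2$, and at $x=1$ it equals $\eta(\lambda)$. Squaring a series and indexing the terms by the sum and difference of the two indices gives
$$
\vartheta(\pm x)^2=t_0T_0(x)\pm t_1T_1(x),\qquad
x\Big(\sum_k(-1)^ke^{-\lambda(k+1/2)^2}x^k\Big)^2=t_0T_1(x)-t_1T_0(x).
$$
The first identity at $x=1$ proves (i). The two together prove (ii), because
$$
\eta(\lambda)\vartheta(x)^2-\vartheta(-x)^2=\frac{2t_0t_1}{t_0^2+t_1^2}\big(t_0T_1(x)-t_1T_0(x)\big)\ge0 .
$$

Poisson summation gives
$$
\frac{\vartheta(-1)}{\vartheta(1)}=\frac{\sum_ke^{-\pi^2(k+1/2)^2/\lambda}}{\sum_ke^{-\pi^2k^2/\lambda}},
$$
so $\eta(\lambda)^2\sim16e^{-\pi^2/\lambda}$ as $\lambda\downarrow0$. Combined with Jacobi's identity $\vartheta(1)^4=\vartheta(-1)^4+\big(\sum_ke^{-\lambda(k+1/2)^2}\big)^4$, it also gives $\eta(\pi)^2=1/2$. ∎

**Lemma 2 (Confounding in all moments).** Let $j\ge2$ and $\lambda=\lambda_j$. There are probability laws $P_+$ and $P_-$ on $\{\pm e^{\lambda k}:k\in\mathbb Z\}^j$ with the following properties.

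(i) $P_+$ is supported in $(0,\infty)^j$ and has an atom at $\mathbf 1=(1,\dots,1)$. The law $P_-$ gives $(0,\infty)^j$ no mass.

(ii) $\int y^n\,dP_+=\int y^n\,dP_-$ for every $n\in\mathbb Z^j$, where $y^n=\prod_iy_i^{n_i}$.

(iii) For a constant $C$, each law gives a point $y$ mass at most $Ce^{-|u|^2/(2\lambda)}$, where $u_i=\log|y_i|$ and $|u|$ is the Euclidean norm.

**Proof.** Let $U$ put mass $e^{-\lambda k^2/2}/t_0$ at $e^{\lambda k}$ for even $k$. Let $V$ put mass $e^{-\lambda k^2/2}/t_1$ at $e^{\lambda k}$ for odd $k$. Write $\bar U,\bar V$ for their reflections about zero, and $\equiv$ for equality of all integer moments.

Complete the square in $k$. For even $n$, both $U$ and $V$ have $n$th moment $e^{\lambda n^2/2}$. For odd $n$, their moments are $e^{\lambda n^2/2}t_1/t_0$ and $e^{\lambda n^2/2}t_0/t_1$. With $\eta=\eta(\lambda)$, Lemma 1(i) says that $(1-\eta)/(1+\eta)=t_1^2/t_0^2$. Therefore
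$$
(1+\eta)U\equiv V+\eta\bar V,\qquad(1+\eta)\bar U\equiv\bar V+\eta V .
$$

For $A\subseteq\{1,\dots,j\}$, let $V_A$ be the product law with $\bar V$ in the coordinates of $A$ and $V$ elsewhere. Let $R_i$ be the product law with $\bar U$ in coordinate $i$ and $V$ elsewhere. Take $P_+=U^{\otimes j}$, so that
$$
(1+\eta)^jP_+\equiv\sum_A\eta^{|A|}V_A .
$$
Since $j\eta^2=1$, the terms with $|A|\le1$ add up to
$$
\eta\sum_i\big(V_{\{i\}}+\eta V_\emptyset\big)\equiv\eta(1+\eta)\sum_iR_i .
$$
Thus (ii) holds for
$$
P_-=(1+\eta)^{-j}\Big[\eta(1+\eta)\sum_iR_i+\sum_{|A|\ge2}\eta^{|A|}V_A\Big].
$$
This measure is nonnegative, and it has mass one by the case $n=0$. Each component has a negative coordinate, which gives (i). Part (iii) follows from the masses of $U$ and $V$. ∎

### 2.2 A bound for every honest test

**Theorem 1 (Contact of infinite order).** Make Assumption 1 and let $K\ge2$. As $\xi\downarrow0$,
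$$
\Pi_K(\xi)-\alpha\le\exp\{-(c_K+o(1))\log^2(1/\xi)\}.
$$
The bound continues to hold if honesty and power are required only for $\mu$ in a fixed neighbourhood of zero.

The proof follows the size of $\mathrm E_\mu\phi-\alpha$ across scales. Lemma 2 forces its logarithm to curve upwards at every scale between $\xi$ and one. Since the function is bounded at scale one, it must be very small at scale $\xi$.

**Proof.** Fix $2\le j\le K$, $\lambda'>\lambda=\lambda_j$ and $\tau\in(0,1)$. Put
$$
G=K-j+1,\qquad L=\log(1/\xi),\qquad\ell=(1-\tau)L,\qquad\rho=\ell^{3/4}.
$$
Let $\phi$ be honest, with $\mathrm E_\mu\phi\ge\alpha+3\varepsilon$ on $\mathcal A_\xi$ for some $\varepsilon>0$. It suffices to prove
$$
\log\varepsilon\le-\frac G{\lambda'}(\ell-2\rho)^2+O(\ell),\tag{3}
$$
and then let $\lambda'\downarrow\lambda_j$ and $\tau\downarrow0$. One may assume $\varepsilon\ge\exp(-GL^2/\lambda')$, since (3) holds otherwise. Throughout, $\xi$ is small and constants do not depend on $\xi$ or $\phi$.

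*Step 1: reduction to a polynomial.* Write $\mu_0=\xi r$ and $\bar M\mu_k=\xi x_k$. On the cube $|r|,|x_k|\le3e^\ell$ one has $\|\mu\|_\Sigma\le\xi^{\tau/2}$. Only this cube is used, which accounts for the last sentence of the theorem.

Let $N=\lceil2GL/(\tau\lambda')\rceil=O(\ell)$. By (2), the Taylor polynomial of degree $N$ at zero approximates $\mathrm E_\mu\phi-\alpha$ within $\varepsilon$ on the cube. Subtract $\varepsilon$ from it, and average over the sign changes of $x_1,\dots,x_K$, which preserve $\mathcal N$ and $\mathcal A_\xi$. On the cube, the resulting polynomial is bounded in absolute value by $2$, is at most $0$ on $\mathcal N$, and is at least $\varepsilon$ on $\mathcal A_\xi$.

It is even in each $x_k$, so the substitution $x_k^2=r(r-w_k)$ gives a polynomial
$$
Q(r,w)=\sum_n a_n\,r^{n_0}w_1^{n_1}\cdots w_K^{n_K}
$$
of degree at most $N$. Each factor $w_k$ enters together with a factor $r$. Hence
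$$
a_n\ne0\quad\Longrightarrow\quad n_0\ge n_1+\dots+n_K.\tag{4}
$$

Suppose $0<r\le2e^\ell$ and $|w_k|\le r$ for all $k$. The corresponding $x$ is then real and in the cube. If $w_k\le0$ then $|x_k|\ge r$. If $w_k\ge2$ then $r-|x_k|=rw_k/(r+|x_k|)\ge1$. In this range, therefore,
$$
|Q|\le2,\qquad Q\le0\ \text{ if }\min_kw_k\le0,\qquad Q\ge\varepsilon\ \text{ if }\min_kw_k\ge2.\tag{5}
$$

*Step 2: the largest monomial.* For $s=(s_0,\dots,s_K)$ define
$$
\psi(s)=\max_{n:\,a_n\ne0}\{\log|a_n|+n\cdot s\},
$$
which is nondecreasing in every coordinate. Let
$$
D=\{s:\ 2\rho\le s_0\le\ell,\ \ \rho\le s_k\le s_0\text{ for }k\ge1\}.
$$
The coefficients of a polynomial of degree $N$ are at most $e^{O(N)}$ times its largest absolute value on a fixed box. This follows from Lagrange interpolation at equally spaced nodes in each variable. Rescale the variables and use (5). For each $s\in D$, there is then a point with
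$$
r\in[e^{s_0},2e^{s_0}],\qquad w_k\in[e^{s_k}/2,\,e^{s_k}],\qquad Q(r,w)\ge e^{\psi(s)-O(\ell)}.\tag{6}
$$
Also, $Q$ has at most $(N+1)^{K+1}$ monomials, and $Q(e^{s_0},\dots,e^{s_K})\ge\varepsilon$. Together with (5) and (6), this gives
$$
\log\varepsilon-O(\ell)\le\psi(s)\le O(\ell)\qquad\text{on }D.\tag{7}
$$
Let $s^*$ maximise over $D$ the function
$$
F(s)=\psi(s)-\frac1{2\lambda'}\Big[G(s_0-2\rho)^2+\sum_{k=1}^K(s_k-\rho)^2\Big].
$$

*Step 3: fewer than $j$ indices $k\ge1$ satisfy $s_k^*\le s_0^*-\rho$.* Suppose instead that a set $J$ of $j$ indices does. Put $g_k=(s_k^*-\rho)/\lambda'$ for $k\in J$. For $u\in\mathbb R^J$ with $|u|\le\rho$, extended by zeros,
$$
\psi(s^*+u)\le\psi(s^*)+g\cdot u+\frac{|u|^2}{2\lambda'}.\tag{8}
$$
If $s^*+u\in D$, this is the maximality of $s^*$. Otherwise, raise to $\rho$ each coordinate that lies below $\rho$. Doing so returns the point to $D$, does not decrease $\psi$ and does not increase the penalty, so (8) holds again.

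Take the point $(r^*,w^*)$ supplied by (6) at $s^*$. Choose $\bar g\in(2\mathbb Z)^J$ with $|\bar g-g|\le\sqrt j$. For $y\in(\mathbb R\setminus\{0\})^J$, let $w(y)$ have coordinates $w_k^*y_k$ for $k\in J$ and $w_k^*$ otherwise. Define
$$
f(y)=e^{-\psi(s^*)}y^{-\bar g}Q(r^*,w(y))=\sum_{m}f_m\,y^{m-\bar g},
$$
a sum of at most $(N+1)^j$ terms. Apply (8) to each monomial, with $u=\lambda'(m-g)$ in the first case below and $u=\rho(m-g)/|m-g|$ in the second. Passing from $e^{s^*}$ to $(r^*,w^*)$ and summing over the remaining exponents costs a factor $e^{O(\ell)}$. Thus
$$
|f_m|\le
\begin{cases}
\exp\{O(\ell)-\lambda'|m-g|^2/2\},&|m-g|\le\rho/\lambda',\\
\exp\{O(\ell)-\rho|m-g|/2\},&|m-g|>\rho/\lambda'.
\end{cases}\tag{9}
$$

Let $\Omega$ be the set of $y$ for which $u=(\log|y_k|)_{k\in J}$ has $|u|\le\rho/4$. On $\Omega$, every coordinate of $w(y)$ has absolute value in $[2,r^*]$, and $y^{-\bar g}>0$. By (5), $f$ is positive on the part of $\Omega$ in the positive orthant and nonpositive on the rest. Lemma 2(i) and (6) give
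$$
\int_\Omega f\,d(P_+-P_-)\ \ge\ P_+\{\mathbf 1\}\,f(\mathbf 1)\ \ge\ e^{-O(\ell)}.\tag{10}
$$

Now bound the same integral term by term. Write $\Delta_m=\big|\int_\Omega y^{m-\bar g}\,d(P_+-P_-)\big|$.

If $|m-g|>\rho/\lambda'$, use $\Delta_m\le2\exp\{\rho(|m-g|+\sqrt j)/4\}$. Then (9) gives
$$
|f_m|\Delta_m\le\exp\{O(\ell)-\rho^2/(4\lambda')\}.
$$

If $|m-g|\le\rho/\lambda'$, Lemma 2(ii) allows $\Omega$ to be replaced by its complement in $\Delta_m$. Moreover,
$$
(m-\bar g)\cdot u\le\frac{\lambda'|m-g|^2}{2}+\frac{|u|^2}{2\lambda'}+\sqrt j\,|u| .
$$
Lemma 2(iii) and (9) then give, for some $\kappa>0$,
$$
|f_m|\Delta_m\le e^{O(\ell)}\sum_{u\in\lambda\mathbb Z^J,\ |u|>\rho/4}\exp\Big\{-\Big(\frac1{2\lambda}-\frac1{2\lambda'}\Big)|u|^2+\sqrt j\,|u|\Big\}\le e^{O(\ell)-\kappa\rho^2}.
$$
Since $\rho^2=\ell^{3/2}$, the sum of these bounds over $m$ contradicts (10).

*Step 4: the maximum lies at $s_0^*=\ell$.* By Step 3, at least $G$ indices satisfy
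$$
s_k^*-\rho>s_0^*-2\rho\ge0.\tag{11}
$$
Let $n$ attain the maximum defining $\psi(s^*)$. If $\psi(s)$ is replaced in $F$ by its minorant $\log|a_n|+n\cdot s$, then $s^*$ remains a maximiser.

Any coordinate $s_k^*>\rho$ can be lowered within $D$, so $n_k\ge(s_k^*-\rho)/\lambda'$. This also holds when $s_k^*=\rho$. If $s_0^*<\ell$, then $s_0^*$ can be raised, so $n_0\le G(s_0^*-2\rho)/\lambda'$. By (11), these inequalities give $n_0<n_1+\dots+n_K$, contrary to (4).

Hence $s_0^*=\ell$. By (7) and (11),
$$
\log\varepsilon-O(\ell)\ \le\ F(2\rho,\rho,\dots,\rho)\ \le\ F(s^*)\ \le\ O(\ell)-\frac G{\lambda'}(\ell-2\rho)^2,
$$
which is (3). ∎

### 2.3 Tests that attain the rate

A polynomial with the right signs is not yet a power function. The next lemma supplies the conversion. The *spectrum* of a bounded function is the support of its distributional Fourier transform.

**Lemma 3.** Make Assumption 1 and fix a ball $\mathcal B\subset\mathbb R^{K+1}$. There is $\kappa>0$ with the following property. For every nonzero, bounded, continuous real function $h$ with spectrum in $\mathcal B$, some test satisfies $\mathrm E_\mu\phi=\alpha+\kappa\,h(\mu)/\|h\|_\infty$ for all $\mu$.

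**Proof.** Choose a real Schwartz function $\chi$ whose Fourier transform equals $e^{\omega'\Sigma\omega/2}$ on a neighbourhood of the closure of $\mathcal B$. Then $\mathrm E_\mu(h*\chi)(X)=h(\mu)$ and $\|h*\chi\|_\infty\le\|\chi\|_1\|h\|_\infty$. Take $\kappa=\min(\alpha,1-\alpha)/\|\chi\|_1$ and $\phi=\alpha+\kappa\,(h*\chi)/\|h\|_\infty$. ∎

The lemma is applied to polynomials in
$$
S(t)=\frac2\pi\int_0^t\frac{\sin^2u}{u^2}\,du .
$$
This function is odd and strictly increasing, with $|S|\le1$ and $S(t)\sim2t/\pi$ at zero. Its spectrum lies in $[-2,2]$, because that of $S'$ does. Recall that for bounded functions with compact spectra, the spectrum of a product lies in the sum of the spectra.

**Theorem 2 (Attainment).** Make Assumption 1. Then $\Pi_K(\xi)>\alpha$ for every $\xi>0$, and as $\xi\downarrow0$,
$$
\Pi_K(\xi)-\alpha\ge\exp\{-(C_K+o(1))\log^2(1/\xi)\}.
$$

**Proof.** Fix $\lambda<\lambda_{2K}$, and choose $\eta>\eta(\lambda)$ with $2K\eta^2<1$. Let $L=\log(1/\xi)$ and $R=1+2/S(\xi/L)$, so that $\log R=L+O(\log L)$. For a constant $b$, define
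$$
W(x)=\prod_{k\text{ odd},\ -b\le\lambda k\le\log R+b}(1+xe^{-\lambda k})^2 .
$$
For $x\in[1,R]$, the ratio $W(-x)/W(x)$ is the product in Lemma 1(ii) with some factors omitted. The omitted factors have product at least $\prod_{i\ge0}\tanh^4(b/2+\lambda i)$, which tends to one as $b\to\infty$. So $b$ can be fixed, independently of $\xi$, such that
$$
W(-x)\le\eta\,W(x)\qquad\text{for }1\le x\le R.\tag{12}
$$
The polynomial $W$ is nonnegative, has degree $O(L)$, and is at least one on $[0,\infty)$. Its maximum on $[-R,R]$ is $W(R)$, and
$$
\log W(R)=2\sum_{k\text{ odd},\ 0<\lambda k\le\log R}(\log R-\lambda k)+O(\log R)=\frac{\log^2R}{2\lambda}+O(\log R).
$$

For $x\in[-R,R]^{2K}$ put
$$
H(x)=\prod_iW(x_i)-\eta\sum_iW(-x_i)\prod_{l\ne i}W(x_l).
$$
If some $x_i\le-1$, then (12) shows that the $i$th subtracted term is at least the first product, so $H\le0$. If every $x_i\ge1$, then (12) gives $H\ge1-2K\eta^2$. On the whole cube, $|H|\le(1+2K)W(R)^{2K}$.

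Let $h(\mu)$ be $H$ evaluated at
$$
x_i=\frac{2S(\nu_i(\mu)/L)}{S(\xi/L)}-1\ \in[-R,R].
$$
Then $h\le0$ on $\mathcal N$, $h\ge1-2K\eta^2$ on $\mathcal A_\xi$, and $\log\|h\|_\infty\le(K/\lambda+o(1))L^2$.

Each $x_i$ has spectrum in a ball of radius $O(1/L)$ about zero, and $H$ has degree $O(L)$. The spectrum of $h$ therefore lies in a ball that does not depend on $\xi$. Lemma 3 gives an honest test whose power on $\mathcal A_\xi$ is at least $\alpha+\exp\{-(K/\lambda+o(1))L^2\}$.

Let $\lambda\uparrow\lambda_{2K}$. Positivity for all $\xi$ follows because $\Pi_K$ is nondecreasing. ∎

**Corollary 1 (Leading constant).** Under Assumption 1, (1) holds for every fixed $K\ge2$. Moreover, $c_K\ge(K-1)/\pi$, and
$$
c_K\sim C_K\sim\frac{K\log K}{\pi^2}\qquad\text{as }K\to\infty .
$$

**Proof.** Combine Theorems 1 and 2 with Lemma 1(iii). In the definition of $c_K$, take $j=2$ for the inequality and $j=\lceil K/\log K\rceil$ for the limit. ∎

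The second pre-period change is needed for this behaviour.

**Proposition 1 (One pre-period change).** Under Assumption 1 with $K=1$, $\Pi_1(\xi)-\alpha$ is of exact order $\xi^2$ as $\xi\downarrow0$.

**Proof.** The point $(\xi,0)\in\mathcal A_\xi$ is the midpoint of $(\xi,\pm\xi/\bar M)\in\mathcal N$. Thus (2) with $n=2$ bounds the gain by $O(\xi^2)$. Conversely, $h=S(\nu_1)S(\nu_2)$ is nonpositive on $\mathcal N$ and at least $S(\xi)^2$ on $\mathcal A_\xi$. Apply Lemma 3. ∎

### 2.4 Many pre-periods

The preceding results fix $K$ and let $\xi$ shrink. When $K$ grows, the nearly flat part of the frontier extends to large effects. This subsection takes $\Sigma=I$, as when the errors in the event-study coefficients have independent increments of equal variance.

For each $c$, the function
$$
\gamma_c(m)=\Phi(-m/\bar M)\,\Phi(m-c)
$$
is strictly log-concave and vanishes at $\pm\infty$. Its maximum decreases continuously from one to zero as $c$ increases. Let $c_*$ be the value at which the maximum equals $\alpha$, and let $m_*$ be the corresponding maximiser.

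**Theorem 3 (Limit frontier).** Make Assumption 1 with $\Sigma=I$. For every $x\in\mathbb R$,
$$
\lim_{K\to\infty}\Pi_K\big(\bar M\sqrt{2\log K}+x\big)=
\begin{cases}
\alpha/\Phi(-x/\bar M),&x\le m_*,\\
\Phi(x-c_*),&x\ge m_* .
\end{cases}
$$

**Proof.** Put $b=\sqrt{2\log K}$.

*Upper bound.* Fix $m\le x$ and put $t=b+m/\bar M$. Let $\mathrm E^m$ denote expectation at $\mu=(\bar Mt,0,\dots,0)$. Changing any one pre-period mean to $t$ produces a point of $\mathcal N$. Averaging over the $K$ choices and truncating the likelihood ratio shows that every honest test satisfies
$$
\mathrm E^m[\phi\Lambda]\le\alpha,\qquad\Lambda=\frac1K\sum_{k=1}^Ke^{tX_k-t^2/2}\,\mathbb 1\{X_k\le b\}.
$$
Here $\mathrm E^m\Lambda=\Phi(-m/\bar M)$, and
$$
\operatorname{Var}\Lambda\le K^{-1}e^{t^2}\Phi(b-2t)\le\frac{e^{-(t-b)^2}}{2t-b}\to0 .
$$
Hence $\mathrm E^m\phi\le\alpha/\Phi(-m/\bar M)+o(1)$, uniformly over honest tests.

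If $x\le m_*$, take $m=x$. If $x>m_*$, take $m=m_*$, which gives $\mathrm E^{m_*}\phi\le\Phi(m_*-c_*)+o(1)$. The Neyman–Pearson lemma then gives $\mathrm E^x\phi\le\Phi(x-c_*)+o(1)$.

*The test.* If $x\ge m_*$, put $c=c_*$ and $q=1$. If $x<m_*$, choose $c$ so that $x$ maximises $\gamma_c$. With $\zeta=\Phi'/\Phi$, a decreasing bijection from $\mathbb R$ onto $(0,\infty)$, this means
$$
\zeta(x-c)=\zeta(-x/\bar M)/\bar M .
$$
The solution $c$ increases with $x$, so $c<c_*$. Hence $q=\alpha/\gamma_c(x)$ is below one. In both cases $q\gamma_c\le\alpha$ everywhere, and $q\Phi(x-c)$ is the claimed limit.

Let $Y_1\ge Y_2$ be the two largest of $|X_1|,\dots,|X_K|$. Put $\delta=b^{-1/2}$ and $Z=X_0-\bar MY_1$, and define
$$
\phi=\max\Big\{\mathbb 1\{Z>\sqrt b\},\ \ q\,\mathbb 1\{Z>c,\ Y_1-Y_2\le\delta\}\Big\}.
$$
Below, $a=\max_{k\ge1}|\mu_k|$ and $Y_{-k}=\max_{l\ge1,\,l\ne k}|X_l|$.

*Size.* Let $\mu\in\mathcal N$, and choose $k\ge1$ with $|\mu_k|=a$. Then $Z$ is bounded above by one of $X_0\pm\bar MX_k$ that has nonpositive mean. So $\Pr\{Z>\sqrt b\}\to0$ uniformly.

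The second event in $\phi$ implies $|X_k|\le Y_{-k}+\delta$ and $X_0>c+\bar MY_{-k}$. Condition on $Y_{-k}$ and put $m=\bar M(a-Y_{-k})$. By independence, the conditional probability is at most
$$
\Phi(\delta-m/\bar M)\,\Phi(m-c)\le\gamma_c(m)+\delta .
$$
The size is therefore at most $\alpha+o(1)$. Multiplying $\phi$ by a deterministic factor $1-o(1)$ makes it honest.

*Power.* Let $\mu_0\ge\bar M(a+b)+x$, and put $v_k=\max(Y_{-k},\,a+b/2)$. Apply $\Phi(-y-\delta)\le e^{-\delta y}\Phi(-y)$ to both tails of $X_k$, conditionally on $v_k$. This gives
$$
\Pr\{|X_k|>v_k+\delta\}\le e^{-\delta b/2}\Pr\{|X_k|>v_k\}.
$$
The events on the right are disjoint across $k$. So, with probability at least $1-e^{-\sqrt b/2}$, either $Y_1\le a+b/2+\delta$ or $Y_1-Y_2\le\delta$. Also, $\Pr\{Y_1>a+b\}\le2K\Phi(-b)\to0$.

Outside these exceptional events, suppose that $X_0-\mu_0>c-x$. In the first case, $Z>c+\bar M(b/2-\delta)>\sqrt b$ for large $K$. In the second case, $Z>c$. Either way $\phi\ge q$. Hence $\mathrm E_\mu\phi\ge q\Phi(x-c)-o(1)$, uniformly in $\mu$. ∎

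By monotonicity, $\Pi_K(\xi_K)\to\alpha$ whenever $\xi_K-\bar M\sqrt{2\log K}\to-\infty$. The two-point frontier, in contrast, tends to one as soon as $\xi_K\to\infty$. Thus a flat dead zone arises even where every null–alternative pair is asymptotically perfectly distinguishable.

**Remark 1.** The intersection–union test rejects when $Z>z_{1-\alpha}\sqrt{1+\bar M^2}$. At flat pre-trends $Y_1-b\to0$ in probability, so its limiting power is $\Phi(x-z_{1-\alpha}\sqrt{1+\bar M^2})$. For $\bar M=1$, symmetry gives $c_*=2z_{1-\sqrt\alpha}$. At the 5% level this is $1.52$, against $2.33$ for the intersection–union test.

## 3 Conclusion and recommendations

In the Gaussian relative-magnitudes model with fixed $K$, twice the bias bound is the exact point beyond which some honest test guarantees power above size. For $K\ge2$ the initial gain is smaller than every power of the distance, so the two-point frontier does not describe it even to order of magnitude. The loss comes from not knowing which pre-period violation is the largest. A reported dead zone is therefore best accompanied by the number of pre-periods, and by an indication of whether the largest violation stands clear of the others.

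The estimated dead zone also needs care. In the setting of Theorem 3 with flat pre-trends, the population half-width $2\bar B$ is zero, while its plug-in estimate is $2\bar M\sqrt{2\log K}$ to first order. The effect size at which honest detection becomes possible is half the plug-in value.

Two questions remain. The constants $c_K$ and $C_K$ agree only asymptotically, so the exact constant at fixed $K$ is not determined. Theorems 1 and 2 also describe only the limit $\xi\downarrow0$, and the test of Theorem 2 is randomised and tuned to $\xi$. The frontier at moderate $\xi$ and $K$, and a practical interval that approaches it, are left for further work.
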